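# A short proof that tilting terminates

Claude

*Autonomous unpublished manuscript*

**Abstract** The local-cuts method of Chvátal, Cook and Espinoza strengthens a valid inequality for a polyhedron by tilting it, using an optimization oracle. Their theorem states that tilting terminates if the oracle returns only finitely many distinct points and rays. We prove this by checking the signs of two terms in a single update: each step removes a violating point and creates none. The proof uses no potential function, no division, and no separate treatment of degenerate steps. It also shows that only the assumption on rays is needed, and an example shows that this assumption cannot be dropped.

**Mathematics Subject Classification** 90C11 · 90C57 · 90C32

## 1 Introduction

Let $P\subseteq\mathbb R^n$ be a non-empty rational polyhedron, such as the convex hull of a mixed-integer set, and let

$$a^Tx\le b \tag{1}$$

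be valid for $P$ and tight on a non-empty set $P_o\subseteq P$. To *tilt* (1) is to rotate it about $P_o$, in a prescribed direction, so as to obtain a valid inequality together with a tight point of $P$ outside the affine hull of $P_o$.

Applegate et al. [1] used repeated tilting to turn cuts for the traveling salesman problem into facets. Chvátal, Cook and Espinoza [4] extended the procedure to possibly unbounded polyhedra given by an optimization oracle, and Chen et al. [3] have since applied it to Dantzig–Wolfe cuts. The extension rests on Theorem 6 of [4], which says that tilting stops if the oracle has only finitely many points and rays to offer.

Tilting is a form of fractional programming, as explained by Espinoza et al. [7], and its iteration corresponds to the method of Isbell and Marlow [8] and Dinkelbach [6]. The shortest termination proofs known to us follow a ratio that increases strictly and can take only finitely many values. A recent instance is [10, Corollary A.2], and finer analyses of the method can be found in Dadush et al. [5]. The proof in [4] is of this kind. It expresses every iterate in terms of the two input inequalities, shows that the ratio of the two multipliers increases in $\mathbb R_+\cup\{\infty\}$, and identifies this ratio with a function of the last oracle answer (Lemmas 2, 4 and 5 there).

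The purpose of this note is to replace these three steps with one observation: the set of points of $P$ that violate the current inequality shrinks at every step. The ingredients are classical. Rotating a hyperplane about a face is the gift-wrapping step of Chand and Kapur [2]. The update is the cancelling non-negative combination familiar from Fourier–Motzkin elimination and the double description method [9]. Showing that no oracle answer can recur is the usual way to prove that column generation is finite.

We state the algorithm in Sect. 2 and give the proof in Sect. 3, using no result of [4]. In Sect. 4 we compare the proof with the ratio argument and weaken the assumption on the oracle.

## 2 The tilting procedure

A *ray* of $P$ is a vector $y$ such that $x+ty\in P$ for all $x\in P$ and $t\ge0$. Given $c\in\mathbb Q^n$, an *optimization oracle* $OPT$ for $P$ returns a triple $(status,\beta,y)$, with $y$ rational, of one of two kinds:

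- $status=$ `optimal`, $y\in P$, and $\beta=c^Ty=\max(c^Tx:x\in P)$;
- $status=$ `unbounded`, and $y$ is a ray of $P$ with $c^Ty>0$.

The task set in [4] is the following, with all data rational.

**Condition 1** (Specification of tilting)

*Input:*

- an inequality $a^Tx\le b$ that is valid for $P$;
- a second inequality $v_0^Tx\le w_0$, not necessarily valid;
- a set $P_o\subseteq P$ on which both are tight, and a point $x_o\in P_o$;
- a point $z_0\in P$ with $a^Tz_0<b$ and $v_0^Tz_0=w_0$.

*Output:*

- a non-negative combination $(v,w)$ of $(a,b)$ and $(v_0,w_0)$ with $\max(v^Tx:x\in P)=w$;
- a point $z\in P$, outside the affine hull of $P_o$, with $v^Tz=w$.

The procedure asks the oracle whether the current inequality is valid. If it is not, the answer supplies a point, and the inequality is combined with (1) so that it becomes tight at that point. An execution of lines 4–6 below is called a *push step*.

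**Algorithm 1** TILT

1. **for** $k=0,1,2,\dots$ **do**
2. $\quad(status,\beta,y)\leftarrow OPT(v_k)$
3. $\quad$**if** $status=$ `optimal` and $\beta=w_k$ **then return** $(v_k,w_k,z_k)$
4. $\quad$**if** $status=$ `unbounded` **then** $z_{k+1}\leftarrow x_o+y$ **else** $z_{k+1}\leftarrow y$
5. $\quad\lambda\leftarrow v_k^Tz_{k+1}-w_k,\qquad \mu\leftarrow b-a^Tz_{k+1}$
6. $\quad(v_{k+1},w_{k+1})\leftarrow\lambda(a,b)+\mu(v_k,w_k)$

This is Algorithm 3 of [4], with $z_k$ in place of $\overline x_k$. The stopping test is printed there as $\beta=w$, where $w$ is the current right-hand side, as in the accompanying text. That algorithm also requires $(a,b)$ and $(v_0,w_0)$ to be linearly independent, which we do not use.

## 3 Analyzing the push step

### 3.1 Termination

Put

$$g(x)=a^Tx-b,\qquad h_k(x)=v_k^Tx-w_k,\qquad V_k=\{x\in P: h_k(x)>0\}.$$

Thus $g\le0$ on $P$, and lines 5 and 6 read

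$$h_{k+1}(x)=h_k(z_{k+1})\,g(x)+\bigl(-g(z_{k+1})\bigr)\,h_k(x). \tag{2}$$

**Lemma 1** *If iteration $k$ makes a push step, then $z_{k+1}\in V_k$ and $V_{k+1}\subseteq V_k\setminus\{z_{k+1}\}$.*

*Proof* Since $g$ and $h_0$ vanish at $x_o$, so does every $h_k$, by (2). The point $z_{k+1}$ lies in $P$. If it comes from a ray $y$, then $h_k(z_{k+1})=v_k^Ty>0$. If it is an optimal point, then $h_k(z_{k+1})\ge h_k(x_o)=0$, and equality would have stopped the algorithm in line 3. Hence $z_{k+1}\in V_k$.

At any $x\in P\setminus V_k$, both terms on the right of (2) are therefore non-positive. At $x=z_{k+1}$ they cancel. So none of these points lies in $V_{k+1}$. □

**Theorem 2** ([4, Theorem 6]) *If the oracle returns only finitely many distinct points and rays, say $N_p$ points and $N_r$ rays, then Algorithm 1 stops after at most $N_p+N_r$ push steps.*

*Proof* By Lemma 1, the sets $V_k$ are nested and $z_{k+1}\in V_k\setminus V_{k+1}$. Hence $z_1,z_2,\dots$ are distinct. Each is one of the $N_p$ points, or is $x_o$ plus one of the $N_r$ rays. □

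### 3.2 The output

Termination is now proved. For completeness, we check that the algorithm returns what was specified.

**Proposition 3** *If Algorithm 1 returns $(v_k,w_k,z_k)$, then this triple satisfies Condition 1, and $v_k^Tx\le w_k$ is tight on $P_o$. If $k\ge1$, the inequality is strict at $z_0$, so it defines a proper face of $P$.*

*Proof* By Lemma 1 and the validity of (1), the multipliers in (2) are non-negative. So every $h_j$ is a non-negative combination of $g$ and $h_0$, and, like them, vanishes on the affine hull of $P_o$. Line 3 gives $\max(v_k^Tx:x\in P)=w_k$.

We have $z_k\in P$ and $h_k(z_k)=0$, by assumption if $k=0$, and by Lemma 1 and (2) otherwise. The point $z_k$ is outside the affine hull of $P_o$ because $g(z_0)<0$ if $k=0$, and $h_{k-1}(z_k)>0$ if $k\ge1$.

Finally, let $k\ge1$. Then $z_0\notin V_0\supseteq V_{k-1}$. In the expression (2) for $h_k(z_0)$, the first term is thus negative and the second is non-positive. □

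## 4 More on termination

### 4.1 Comparison with the ratio argument

The ratio argument can be written more briefly than it is in [4], so we compare with its short form. It begins, as ours does, with $h_k(z_{k+1})>0$, and continues as follows.

1. Set aside the case $\mu=0$, in which the next inequality is a positive multiple of (1) and the algorithm stops.
2. Show by induction that otherwise $h_k$ is a positive multiple of $h_0+t_kg$ for some number $t_k$.
3. Solve for $t_{k+1}=h_0(z_{k+1})/(-g(z_{k+1}))$, which depends on $z_{k+1}$ alone.
4. Deduce $t_{k+1}>t_k$ from $h_k(z_{k+1})>0$.

The second paragraph of the proof of Lemma 1 takes the place of all four steps. Where the numbers $t_k$ are defined, their increase and the shrinking of $V_k$ describe the same rotation. The shrinking, however, can be read from (2) without constructing a parameter for that rotation.

The proof also uses less of the algorithm's structure, since it never needs $g$ to be the same in two iterations. Lemma 1 and Theorem 2 hold, with the same proofs, if each push step uses its own inequality in place of (1), valid for $P$ and tight at $x_o$. The iterates then need not lie in a two-dimensional space, and step 2 above is no longer available.

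### 4.2 What the oracle must satisfy

Newton's method is known to be finite on a concave function with finitely many linear pieces, whichever supergradients are chosen; see, for example, [5, Sect. 3]. One should therefore expect the assumption on optimal points to be unnecessary. Lemma 1 confirms this, also when points and rays are both returned during a run.

**Corollary 4** *If the oracle returns only finitely many rays up to positive scaling, then Algorithm 1 terminates, whichever optimal points are returned. In particular, if $P$ is a polytope, it terminates with every optimization oracle.*

*Proof* Assign a set $F_k$ to each push step $k$. If the status is `optimal`, let $F_k$ be the face of $P$ on which $v_k^Tx$ is maximized. If a ray $y$ is returned, let $F_k=\{x_o+ty:t>0\}$. In the first case $h_k$ is constant on $F_k$, and in the second $h_k(x_o+ty)=t\,h_k(z_{k+1})$. In both cases, then, $z_{k+1}\in F_k\subseteq V_k$.

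For a later push step $j$ we have $F_j\subseteq V_j$ and $z_{k+1}\notin V_j$, so $F_j\ne F_k$. A polyhedron has finitely many faces, and by assumption only finitely many half-lines occur. Hence there are finitely many push steps. □

The assumption on rays cannot be omitted. Take

$$P=\{x\in\mathbb R^2:0\le x_2\le x_1\},\qquad a=(-1,0),\qquad v_0=(0,1),\qquad b=w_0=0,$$

with $x_o=(0,0)$, $P_o=\{x_o\}$ and $z_0=(1,0)$. When $v_k=(-t,1)$ with $0\le t<1$ and $w_k=0$, the oracle may return the ray $y=(1,(1+t)/2)$. Then $\lambda=(1-t)/2$ and $\mu=1$, so $v_{k+1}=(-(1+t)/2,\,1)$ and $w_{k+1}=0$. With these answers $v_k=(2^{-k}-1,\,1)$ for every $k$, and the algorithm never stops.

## References

1. Applegate, D., Bixby, R., Chvátal, V., Cook, W.: TSP cuts which do not conform to the template paradigm. In: Computational Combinatorial Optimization, pp. 261–303. Springer, Berlin (2001)
2. Chand, D.R., Kapur, S.S.: An algorithm for convex polytopes. J. ACM **17**, 78–86 (1970)
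3. Chen, R., Günlük, O., Lodi, A.: Recovering Dantzig–Wolfe bounds by cutting planes. arXiv:2301.13149 (2023)
4. Chvátal, V., Cook, W., Espinoza, D.: Local cuts for mixed-integer programming. Math. Program. Comput. **5**, 171–200 (2013)
5. Dadush, D., Koh, Z.K., Natura, B., Végh, L.A.: An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634 (2020)
6. Dinkelbach, W.: On nonlinear fractional programming. Manag. Sci. **13**, 492–498 (1967)
7. Espinoza, D., Fukasawa, R., Goycoolea, M.: Lifting, tilting and fractional programming revisited. Oper. Res. Lett. **38**, 559–563 (2010)
8. Isbell, J.R., Marlow, W.H.: Attrition games. Naval Res. Logist. Q. **3**, 71–94 (1956)
9. Motzkin, T.S., Raiffa, H., Thompson, G.L., Thrall, R.M.: The double description method. In: Contributions to the Theory of Games II, pp. 51–73. Princeton University Press, Princeton (1953)
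10. Sun, T., Schwarzkopf, N.: A simulation-optimization approach for fractional, profitability-oriented inventory control under service-level type constraints. arXiv:2604.10012 (2026)
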